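# COMPARING VALUES ALONG HISTORIES: A SHORT PROOF OF THE SUB-OPTIMALITY BOUND UNDER DYNAMIC TRUST

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An algorithm that advises a human may have to plan with an estimated model of the human's trust. Anonymous (2026) proved that the resulting expected sub-optimality gap is $O(\sigma^t)+O(e^{-\tilde\Delta T})$ after $T$ training steps and $t$ execution steps. We give a simpler, self-contained proof under the same assumptions. On a common interaction history, the true and estimated decision problems differ only in the probability that advice is accepted. A single recursion therefore bounds the value error, with no need for continuity of values in the belief or for a separate simulation argument on the latent process. A square-root likelihood martingale bounds the estimation error, without a concentration inequality or a tuning parameter.

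## 1 INTRODUCTION

When a human is free to reject advice, the value of a recommendation depends on how likely it is to be followed. Anonymous (2026) models this likelihood through a hidden trust state whose dynamics are learned from data. The main theorem of that work states that the loss from acting on an estimated belief and an estimated model decays exponentially in the execution time and the training length.

The original proof treats the wrong belief and the wrong model as separate sources of value error. It represents optimal values as suprema over history-dependent policies. It then handles the belief through linearity of each policy's value, and the model through a simulation argument on the latent process. Two further estimates control the filter and the parameter posterior.

However, the filter estimate already contains all the information about the model error that is needed. Trust affects neither the reward of an executed action nor the physical transition it causes. A wrong trust model can thus do harm only by mispredicting responses, and the filter estimate bounds these mispredictions at all times, including future ones. Our contributions are as follows:

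- We replace both value-perturbation arguments, and the policy representation behind them, by one inequality read off the Bellman equation: $D_n\le V_{\max}\delta_n+\gamma D_{n+1}$. Here $D_n$ is the value error and $\delta_n$ bounds the filter error at time $n$.
- We replace the tuned Chernoff–Hoeffding argument by a mean-one martingale. The resulting exponent is explicit and linear in the identifiability constant.

## 2 RELATED WORK

**Planning with an Incorrect Model.** The closest work is Anonymous (2026, Theorem 1 and Appendix C.4), which contains the only earlier proof we know. The model and assumptions are theirs, and we keep their filter estimate and the usual comparison of greedy actions. For general partially observed problems, Demirci et al. (2025) and Tan & Xu (2026) also separate model error from belief error. Our recursion is instead the argument of the simulation lemma (Kearns & Singh, 2002), applied to observable histories. Bounding value error through prediction error on histories is the principle behind approximate information states (Subramanian et al., 2022).

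**Stability of Perturbed Filters.** Summing local errors that are damped by forgetting is a standard technique; see Le Gland & Oudjane (2004). González et al. (2026) give a recent analysis of misspecified filters.

**Posterior Concentration.** Kim (2017) and Jafarnia-Jahromi et al. (2021) prove exponential concentration over finite parameter sets in controlled systems. We take the square-root likelihood method from the literature on Bayesian consistency (Walker, 2004). Our comparison of KL divergence with Hellinger affinity is a version of an inequality of Birgé & Massart (1998).

These tools are known. Our contribution is the shorter route through them, and we prove every estimate that we use.

## 3 PRELIMINARIES

### 3.1 INTERACTION AND FILTERING

At each step the algorithm observes a physical state $x$ and recommends $u^r\in\mathcal U$. A human with hidden trust $\theta\in\Theta$ responds with $o\in\{0,1\}$, drawn from a known law $P(o\mid x,\theta,u^r)$. The executed action is $u=u^r$ if $o=1$, and the known fallback $u=g^b(x)$ if $o=0$. The reward is $R(x,u)$, and the next states are $x'\sim P_X(\cdot\mid x,u)$ and $\theta'\sim P_\beta(\cdot\mid\theta,x,u)$. We have $|R|\le R_{\max}$ and a discount factor $\gamma\in[0,1)$, and we set $V_{\max}:=R_{\max}/(1-\gamma)$.

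Call $c=(x,u^r,o,u)$ a *context*. For a belief $b$ on $\Theta$, the response law and the corrected belief are

$$p(o\mid x,b,u^r):=\sum_\theta P(o\mid x,\theta,u^r)\,b(\theta),\qquad b^c(\theta):=\frac{P(o\mid x,\theta,u^r)\,b(\theta)}{p(o\mid x,b,u^r)}.$$

If the denominator vanishes, $b^c$ is fixed by any convention independent of $\beta$. The next predictive belief is

$$\Phi^c_\beta(b):=\sum_\theta b^c(\theta)\,P_\beta(\cdot\mid\theta,x,u).\tag{1}$$

### 3.2 RECOMMENDATION VALUES

Given $x$ and $u^r$, let $c(o)$ and $u(o)$ be the context and executed action that result from response $o$. The adherence-aware Bellman operator $\mathcal J_\beta$ is defined by

$$\Psi_q(x,b,u^r):=\sum_o p(o\mid x,b,u^r)\,q\big(x,b^{c(o)},u(o)\big),$$

$$(\mathcal J_\beta q)(x,b,u):=R(x,u)+\gamma\,\mathbb E_{x'\sim P_X(\cdot\mid x,u)}\max_{v\in\mathcal U}\Psi_q\Big(x',\sum_\theta b(\theta)P_\beta(\cdot\mid\theta,x,u),\,v\Big).$$

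As in the original formulation, maxima are taken to be attained and measurable. Averages and maxima do not increase supremum distances, so $\mathcal J_\beta$ is a $\gamma$-contraction. It preserves the ball $\|q\|_\infty\le V_{\max}$, so its fixed point $Q_\beta$ lies in that ball.

The optimal recommendation value is $G_\beta:=\Psi_{Q_\beta}$. For a context $c=(x,u^r,o,u)$, the fixed-point equation reads

$$Q_\beta(x,b^c,u)=R(x,u)+\gamma\,\mathbb E_{x'\sim P_X(\cdot\mid x,u)}\max_{v\in\mathcal U}G_\beta\big(x',\Phi^c_\beta(b),v\big).\tag{2}$$

### 3.3 TRAINING AND EXECUTION

The true parameter $\beta^\star$ lies in a finite set $\Omega$ with prior $w_0$, and $P_\beta$ is defined for all $\beta\in\operatorname{conv}(\Omega)$. Along the training trajectory $\tau_T$, let $\mathcal I_k$ be the $\sigma$-field of everything observed before the response $O_k$, including the current state and recommendation. Let $P_\beta(\cdot\mid\mathcal I_k)$ be the response law predicted by the filter with parameter $\beta$. The posterior and its mean are

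$$w_T(\beta)\propto w_0(\beta)\prod_{k=1}^T P_\beta(O_k\mid\mathcal I_k),\qquad \hat\beta:=\sum_{\beta\in\Omega}w_T(\beta)\,\beta.\tag{3}$$

During execution $\hat\beta$ is frozen. A *history* $(c_0,\dots,c_{n-1},x_n)$ of length $n$ determines true and estimated predictive beliefs through

$$b^\star_{j+1}=\Phi^{c_j}_{\beta^\star}(b^\star_j),\qquad \hat b_{j+1}=\Phi^{c_j}_{\hat\beta}(\hat b_j),$$

where $b_0^\star$ is the true initial belief and $\hat b_0$ is arbitrary. At time $t$ the algorithm recommends a maximizer $\hat u^r_t$ of $G_{\hat\beta}(x_t,\hat b_t,\cdot)$. Its sub-optimality gap is

$$\mathrm{Gap}_t:=\max_{u^r}G_{\beta^\star}(x_t,b^\star_t,u^r)-G_{\beta^\star}(x_t,b^\star_t,\hat u^r_t).$$

## 4 THEORETICAL RESULTS

We use the three assumptions of Anonymous (2026), restated in Appendix A. They provide a Lipschitz constant $L$ for the trust kernel, forgetting constants $C_f$ and $\sigma$, an identifiability constant $\Delta$, and a bound $B$ on log-likelihood ratios.

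**Theorem 1 (Expected sub-optimality gap).** *Under Assumptions 1–3, let*

$$\tilde\Delta:=\frac{\Delta}{6+2B},\qquad K:=\sum_{\beta\in\Omega}\|\beta-\beta^\star\|_1\sqrt{\frac{w_0(\beta)}{w_0(\beta^\star)}}.$$

*For every training trajectory and every admissible execution history of length $t$,*

$$\mathrm{Gap}_t\le 2C_fV_{\max}\left(\frac{\|b^\star_0-\hat b_0\|_1}{1-\gamma\sigma}\,\sigma^t+\frac{L\|\hat\beta-\beta^\star\|_1}{(1-\gamma)(1-\sigma)}\right).\tag{4}$$

*Moreover,*

$$\mathbb E_{\tau_T}\|\hat\beta-\beta^\star\|_1\le Ke^{-\tilde\Delta T}.\tag{5}$$

*Consequently, with constants independent of $t$ and $T$,*

$$\mathbb E_{\tau_T}[\mathrm{Gap}_t]\le O(\sigma^t)+O(e^{-\tilde\Delta T}).$$

The last display is Theorem 1 of Anonymous (2026), with the same estimator and the same $\sigma$. Since (4) holds pathwise, the execution history may depend on the training data. The proof is in Appendix B.1.

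The constants hidden by the $O(\cdot)$ notation can be larger than in the original proof. The first term of (4) has an extra factor $1/(1-\gamma\sigma)$. In the second, the filter and horizon factors are multiplied where they were previously added.

The original proof gives the exponent $\lambda\Delta-\lambda^2B^2/2$ for a small $\lambda>0$, which is at most $\Delta^2/(2B^2)$. Ours is larger whenever $\Delta<B^2/(3+B)$. Appendix B.2, which is not needed for the theorem, shows that our martingale also attains $\Delta^2/(2B^2)$ when both responses have positive probability.

## 5 CONCLUSION

The sub-optimality bound under dynamic trust follows from a telescoping sum, a scalar recursion and a martingale. The main saving comes from comparing the two models on the same history, where rewards and physical transitions cancel. This uses a defining feature of the adherence model: trust influences outcomes only through the human's response.

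## A ASSUMPTIONS

**Notation.** We call a history *admissible* if the true system can produce it under some choice of recommendations. An admissible history thus remains admissible when extended by any recommendation, any response of positive true probability, and $P_X$-almost any next state. Anonymous (2026) imposes forgetting on all admissible context sequences without defining the term. Any larger class would serve equally well below.

**Assumption 1 (Lipschitz trust kernel).** *There is $L>0$ such that, for all $\theta,x,u$ and all $\beta\in\operatorname{conv}(\Omega)$,*

$$\|P_{\beta^\star}(\cdot\mid\theta,x,u)-P_\beta(\cdot\mid\theta,x,u)\|_1\le L\|\beta^\star-\beta\|_1.$$

**Assumption 2 (Forgetting of the true filter).** *There are $C_f\ge1$ and $\sigma\in(0,1)$ with the following property. If $c_m,\dots,c_{n-1}$ are consecutive contexts of an admissible history and $F=\Phi^{c_{n-1}}_{\beta^\star}\circ\dots\circ\Phi^{c_m}_{\beta^\star}$, then for all beliefs $b,b'$,*

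$$\|F(b)-F(b')\|_1\le C_f\,\sigma^{n-m}\|b-b'\|_1.$$

Since $C_f\ge1$, this also holds for the empty composition.

**Assumption 3 (Informative training data).** *The prior $w_0$ is positive on $\Omega$. There are $\Delta>0$ and $B<\infty$ such that, for each $\beta\in\Omega\setminus\{\beta^\star\}$, the ratios*

$$\Lambda_k(\beta):=\log\frac{P_{\beta^\star}(O_k\mid\mathcal I_k)}{P_\beta(O_k\mid\mathcal I_k)}$$

*satisfy, almost surely under the true model,*

$$|\Lambda_k(\beta)|\le B,\qquad \sum_{k=1}^T\mathbb E[\Lambda_k(\beta)\mid\mathcal I_k]\ge T\Delta.$$

Our $L,\sigma,\Delta$ are written $L_\beta,\rho,\Delta_{\min}$ in the original assumptions.

## B PROOFS

### B.1 THEOREM 1

*Proof.* In Steps 1 and 2, fix $\hat\beta$ and put $\varepsilon:=L\|\hat\beta-\beta^\star\|_1$ and $e_0:=\|b^\star_0-\hat b_0\|_1$.

**Step 1: The filters stay close on every history.** Take an admissible history of length $n$. For $0\le j\le n$, let $f_j$ be the belief obtained by running the true filter from $\hat b_j$ along $c_j,\dots,c_{n-1}$. Then $f_n=\hat b_n$, and Assumption 2 gives $\|b^\star_n-f_0\|_1\le C_f\sigma^ne_0$.

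By (1) and Assumption 1, the beliefs $\Phi^{c_j}_{\beta^\star}(\hat b_j)$ and $\Phi^{c_j}_{\hat\beta}(\hat b_j)$ are within $\varepsilon$ of each other. The same $n-j-1$ true updates carry them to $f_j$ and $f_{j+1}$, so $\|f_j-f_{j+1}\|_1\le C_f\sigma^{n-j-1}\varepsilon$. Summing over $j$,

$$\|b^\star_n-\hat b_n\|_1\le\delta_n:=C_f\Big(\sigma^ne_0+\frac{\varepsilon}{1-\sigma}\Big).\tag{6}$$

**Step 2: One recursion bounds the value error.** Define

$$D_n:=\sup\big|G_{\beta^\star}(x_n,b^\star_n,u^r)-G_{\hat\beta}(x_n,\hat b_n,u^r)\big|\le2V_{\max},$$

where the supremum is over admissible histories of length $n$ and recommendations $u^r$. Fix one such history and recommendation. By the definition of $\Psi$, the two values are $\sum_op_oA_o$ and $\sum_o\hat p_o\hat A_o$. Here $p_o,\hat p_o$ are the two response laws, and $A_o,\hat A_o$ are the corresponding $Q$-values after response $o$. Their difference is

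$$\sum_o(p_o-\hat p_o)\hat A_o+\sum_op_o(A_o-\hat A_o).$$

The first sum is at most $V_{\max}\delta_n$ in absolute value, because $|\hat A_o|\le V_{\max}$ and $\sum_o|p_o-\hat p_o|\le\|b^\star_n-\hat b_n\|_1$.

For the second sum, take $o$ with $p_o>0$ and expand $A_o$ and $\hat A_o$ by (2). The rewards cancel, and $x'$ has the same law in both. The beliefs inside the two maxima are $b^\star_{n+1}$ and $\hat b_{n+1}$ for the same extended history, which is admissible. Hence $|A_o-\hat A_o|\le\gamma D_{n+1}$, and

$$D_n\le V_{\max}\delta_n+\gamma D_{n+1}.$$

Since $D_n$ is bounded, iteration gives $D_t\le V_{\max}\sum_{j\ge0}\gamma^j\delta_{t+j}$. The recommendation $\hat u^r_t$ maximizes a function that is uniformly within $D_t$ of the true value, so $\mathrm{Gap}_t\le2D_t$. Inserting (6) and summing the geometric series proves (4).

**Step 3: The posterior concentrates.** Fix $\beta\in\Omega\setminus\{\beta^\star\}$ and set

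$$s_k:=e^{-\Lambda_k(\beta)/2},\qquad a_k:=\mathbb E[s_k\mid\mathcal I_k]>0,\qquad d_k:=\mathbb E[\Lambda_k(\beta)\mid\mathcal I_k].$$

For $y\le B/2$ and $z=1-e^{-y}$, we have

$$y\le z+(1+B/2)z^2.\tag{7}$$

Indeed, $y\le e^y-1=z/(1-z)$. If $y<0$, then $z<0$ and $z/(1-z)\le z+z^2$. If $y\ge0$, then $z\ge0$, and applying $y\le z+zy$ twice gives $y\le z+(1+y)z^2$.

The conditional mean of $s_k^2$ is the sum of $P_\beta(o\mid\mathcal I_k)$ over responses of positive true probability, so it is at most $1$. Thus $\mathbb E[(1-s_k)^2\mid\mathcal I_k]\le2(1-a_k)$. Taking conditional expectations in (7) with $z=1-s_k$ gives $d_k/2\le(3+B)(1-a_k)$. By Assumption 3, almost surely,

$$\prod_{k=1}^Ta_k\le\exp\Big(-\sum_{k=1}^T\frac{d_k}{6+2B}\Big)\le e^{-\tilde\Delta T}.\tag{8}$$

Each factor $s_k/a_k$ has conditional mean $1$ given $\mathcal I_k$, and the earlier factors are $\mathcal I_k$-measurable. So $\mathbb E\prod_k(s_k/a_k)=1$, and (8) gives $\mathbb E\prod_ks_k\le e^{-\tilde\Delta T}$. Since posterior weights are at most $1$, (3) yields

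$$w_T(\beta)\le\sqrt{\frac{w_T(\beta)}{w_T(\beta^\star)}}=\sqrt{\frac{w_0(\beta)}{w_0(\beta^\star)}}\;\prod_{k=1}^Ts_k.$$

Taking expectations in $\|\hat\beta-\beta^\star\|_1\le\sum_\beta w_T(\beta)\|\beta-\beta^\star\|_1$ now proves (5). The final claim follows from (4), (5) and $e_0\le2$. □

### B.2 COMPARISON OF EXPONENTS

Suppose that the true acceptance probabilities during training lie in $(0,1)$. We show that (5) then also holds with exponent $\Delta^2/(2B^2)$. The argument uses the two-point cases of a reverse Pinsker inequality (Binette, 2019) and of Le Cam's inequality, both derived below.

Let $p$ and $q$ be the acceptance probabilities at step $k$ under $\beta^\star$ and $\beta$. By Assumption 3, both $p/q$ and $(1-p)/(1-q)$ lie in $[e^{-B},e^B]$. The function $\psi(r)=r\log r/(r-1)$, with $\psi(1)=1$, is increasing because $r\log r$ is convex. It satisfies $\psi(e^B)-\psi(e^{-B})=B$. Therefore

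$$d_k=(p-q)\Big[\psi\Big(\frac pq\Big)-\psi\Big(\frac{1-p}{1-q}\Big)\Big]\le B|p-q|.$$

Write $p=\cos^2\varphi$ and $q=\cos^2\chi$ with $\varphi,\chi\in[0,\pi/2]$. Then $a_k=\cos(\varphi-\chi)$ and $|p-q|=|\sin(\varphi-\chi)\sin(\varphi+\chi)|$, so

$$a_k^2\le1-(p-q)^2\le e^{-d_k^2/B^2}.$$

Cauchy–Schwarz and Assumption 3 give $\sum_kd_k^2\ge T\Delta^2$. Hence $\prod_ka_k\le e^{-T\Delta^2/(2B^2)}$, which may replace (8) in Step 3. □
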